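\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\def\tr{\mathop{\rm Tr}\nolimits}
\def\sech{\mathop{\rm sech}\nolimits}
\def\ket#1{|#1\rangle} \def\bra#1{\langle#1|}
\def\qed{\hfill$\Box$\medskip}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The geometric mean threshold for SLD bounds\\ in quantum estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic lower bound of Tsuda and Matsumoto for non-differentiable quantum models uses the right logarithmic derivative, and they asked for a version with the symmetric one (SLD). We prove such a version for a scalar parameter and faithful states, assuming that the information in the geometric mean metric is finite. No weaker monotone metric will do. For every monotone metric which does not dominate a multiple of the geometric mean metric, such as the SLD or the Bogoliubov metric, we construct an infinite-dimensional model which is infinitely differentiable in that metric and has the following property. Separable measurements obey the quantum Cram\'er-Rao inequality, but for each point of the model, two samples admit globally unbiased estimators with arbitrarily small variance at that point. We also disprove the two conjectures of Tsuda and Matsumoto on singular Gaussian models. For their scalar model with non-zero thermal noise, we find the minimum variance exactly.
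\end{abstract}

\section{Introduction}

A lower bound to the Mean Square Error (MSE) of an estimator has two ingredients: an information quantity, and a regularity assumption under which the bound is valid. For a scalar parameter of a quantum state, the natural information quantity is that of the Symmetric Logarithmic Derivative (SLD) \cite{helstrom,holevo}. It is less clear what the regularity assumption should be, once many samples are measured collectively.

Tsuda and Matsumoto \cite{tm} studied this question with differences in place of derivatives. For one sample, they obtained SLD inequalities of Hammersley-Chapman-Robbins type. For $n$ samples, they had to use the Right Logarithmic Derivative (RLD), because only the RLD information of a difference was known to behave simply under tensor products. They left the SLD version as an open problem. They also conjectured that certain linear estimators are optimal at every point of two singular Gaussian models.

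Gessner and Smerzi \cite{gs} later extended the SLD inequalities to the whole Barankin hierarchy. Recently, Barankin matrices of Gaussian states were computed for the RLD by Reichert et al.\ \cite{reichert}, and for the SLD at zero displacement by Mukhopadhyay \cite{mukho}. There are also asymptotic bounds which constrain the limit distribution of the estimator instead of its mean \cite{ych,fy}. To our knowledge, these works settle neither the open problem nor the conjectures.

Our purpose is to determine how far the asymptotic theory of \cite{tm} can be improved. We consider faithful states and real valued estimators. The answer involves a third information quantity, which lies between the SLD and the RLD ones and is built from the geometric mean. If it is finite, the SLD bound holds for a scalar parameter (Theorem~\ref{th:asym}). If only a strictly weaker monotone metric is controlled, then in infinite dimension two samples can already destroy every positive lower bound to the variance of unbiased estimators, at every point of a smooth model (Theorem~\ref{th:counter}). Together, these results characterize the monotone metrics whose smoothness guarantees the Quantum Cram\'er-Rao (QCR) inequality for more than one sample (Corollary~\ref{cor}). The same method solves the scalar Gaussian model of \cite{tm} (Theorem~\ref{th:gauss}).

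Section~\ref{sec:pre} fixes the notation and the tools. The general results are stated in Section~\ref{sec:new}, and the examples in Section~\ref{sec:ex}. The proofs of the theorems are collected in Section~\ref{sec:proof}. Section~\ref{sec:disc} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Classical estimation theory}

The Hammersley-Chapman-Robbins inequality \cite{ham,cr} bounds the variance from below by the squared difference of the means at two points, divided by the $\chi^2$-divergence between them. Barankin \cite{barankin} showed that the use of arbitrarily many points gives the least variance at a given point. The quantity $1+\chi^2$ is multiplicative over independent samples. Hence, if a classical model is differentiable in the $\chi^2$ norm, the Cram\'er-Rao inequality holds for every sample size and every unbiased estimator, with no further condition on the estimator. Under weaker assumptions, an estimator may violate it at exceptional points \cite{sw}. We study the quantum counterpart of this passage from one sample to many.

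\subsection{Quantum estimation theory}

A model is a family $\{\rho_\theta\}$ of faithful density operators on a separable Hilbert space, with $\theta$ real. An estimator of $g(\theta)$ from $n$ samples is a POVM $M$ on $\mathbb R$ whose mean
\[
 m(\theta)=\int x\,\tr\rho_\theta^{\otimes n}M(dx)
\]
converges absolutely for every $\theta$. It is {\it unbiased} if $m=g$ on the whole model. Its MSE is $V_\theta(M)=\int(x-g(\theta))^2\tr\rho_\theta^{\otimes n}M(dx)$. Unless $g$ is mentioned, $g(\theta)=\theta$.

We call $M$ {\it separable} if each $M(B)$ lies in the weak$^*$ closed convex cone generated by the products $E_1\otimes\cdots\otimes E_n$ with $E_k\ge0$. This includes all adaptive sample-by-sample measurements, and all measurements when $n=1$.

Let $c_n\to\infty$. As in \cite{tm}, a sequence $M_n$ with means $m_n$ is {\it $c_n$-unbiased at $\theta$ from the right} if $c_n(m_n-g)(\theta+h/c_n)\to0$ for all sufficiently small $h\ge0$.

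\subsection{Monotone metrics}

Throughout, $f$ is a positive operator monotone function on $(0,\infty)$ with $f(1)=1$ and $f(x)=xf(1/x)$. Let $\sigma$ be a faithful state with eigenvalues $\lambda_i$, and write matrices in its eigenbasis. The monotone metric of $f$ \cite{petz} is
\[
 \|X\|_{f,\sigma}^2=\sum_{i,j}\frac{|X_{ij}|^2}{\lambda_jf(\lambda_i/\lambda_j)}\in[0,\infty]
 \qquad(X=X^\dagger).
\]
We omit $\sigma$ when it is clear, and take $\sigma^{\otimes n}$ as the reference state on $n$ samples. The letters $S$, $G$ and $R$ stand for $f(x)=(1+x)/2$, $\sqrt x$ and $2x/(1+x)$. They give the SLD, the geometric mean and the RLD metric. For every $f$ we have $\|X\|_S\le\|X\|_f\le\|X\|_R$. For a state $\rho$, we have $\|\rho-\sigma\|_f^2=\|\rho\|_f^2-1$. In finite dimension, the monotonicity of operator means \cite{ka}, applied to left and right multiplication by $\sigma$, gives
\begin{equation}\label{eq:mono}
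 \sigma'\ge\sigma/2\quad\Longrightarrow\quad\|X\|_{f,\sigma'}^2\le2\|X\|_{f,\sigma}^2 .
\end{equation}

\begin{definition}\rm
For a given rate $c_n$, put
\[
 J^f_{\theta,\delta}=\frac{\|\rho_{\theta+\delta}-\rho_\theta\|^2_{f,\rho_\theta}}{\delta^2},\qquad
 J^f_\theta=\limsup_{h\to+0}\ \limsup_{n\to\infty}\frac n{c_n^2}J^f_{\theta,h/c_n}.
\]
The model is {\it $f$-differentiable at $\theta$} if $(\rho_{\theta+\delta}-\rho_\theta)/\delta$ converges in $\|\cdot\|_{f,\rho_\theta}$ as $\delta\to0$. For such models we take $c_n=\sqrt n$, so that $J^S_\theta$ is the usual SLD information.
\end{definition}

Since $\|\rho^{\otimes n}\|_R=\|\rho\|_R^n$, our $J^R_\theta$ equals the quantity $J^{R,1}_\theta$ in Theorem~4 of \cite{tm}.

We need two standard tools. Let $L(X)$ be the matrix with entries $2X_{ij}/(\lambda_i+\lambda_j)$, so that $\langle X,Y\rangle_S=\sum_{i,j}L(X)_{ij}Y_{ji}$. The first tool is the SLD Barankin inequality \cite{tm,gs}, in a form valid in infinite dimension.

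\begin{lemma}\label{lem:cs}
{\rm(i)} For hermitian trace class $X$ and bounded hermitian $T$,
\[
 (\tr XT)^2\le\|X\|_S^2\tr\sigma T^2.
\]
Moreover, $\|X\|_S^2$ is the supremum of $(\tr XT)^2/\tr\sigma T^2$ over non-zero hermitian $T$ with finitely many non-zero entries.

{\rm(ii)} Let $\sigma=\rho_\theta$, and let $X=\sum_ka_k\rho_{\theta_k}^{\otimes n}$ be a finite sum with $\sum_ka_k=0$ and $\|X\|_S<\infty$. If $V_\theta(M)<\infty$, then $\big(\sum_ka_km(\theta_k)\big)^2\le\|X\|_S^2V_\theta(M)$.
\end{lemma}
{\bf Proof.} Apply Schwarz's inequality to the finite truncations of $X$, using $\tr\sigma T^2=\sum_{i,j}\frac12(\lambda_i+\lambda_j)|T_{ij}|^2$. The truncations of $L(X)$ give the supremum. For (ii), take $T=\int u\,dM$, where $u$ is $x-g(\theta)$ cut off at $\pm K$. Use $T^2\le\int u^2dM$ and let $K\to\infty$. \qed

The second tool is an integral representation. Let $\nu(dt)=dt/\cosh(\pi t)$. This is a probability measure, and $\int e^{i\omega t}\nu(dt)=\sech(\omega/2)$. This classical identity was applied to SLD Barankin matrices in \cite{mukho}. For hermitian trace class $X,Y$ of finite $G$-norm, define
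\[
 \langle X,Y\rangle_t=\sum_{i,j}\frac{X_{ij}Y_{ji}}{\sqrt{\lambda_i\lambda_j}}\Big(\frac{\lambda_i}{\lambda_j}\Big)^{\sqrt{-1}\,t}.
\]
This number is real, $|\langle X,Y\rangle_t|\le\|X\|_G\|Y\|_G$, and $\langle\sigma,Y\rangle_t=\tr Y$.

\begin{lemma}\label{lem:prod}
If all $X_k$ and $Y_k$ have finite $G$-norm, then
\[
 \langle X_1\otimes\cdots\otimes X_n,\,Y_1\otimes\cdots\otimes Y_n\rangle_S=\int\prod_{k=1}^n\langle X_k,Y_k\rangle_t\ \nu(dt).
\]
\end{lemma}
{\bf Proof.} For eigenvalues $\Lambda,\Lambda'$ of $\sigma^{\otimes n}$, we have
\[
 \frac2{\Lambda+\Lambda'}=(\Lambda\Lambda')^{-1/2}\int(\Lambda/\Lambda')^{\sqrt{-1}\,t}\nu(dt).
\]
The integrand factorizes over the samples, and the sums converge absolutely. \qed

\section{New inequalities and their limits}\label{sec:new}

We use the conventions $a/\infty=0$ and $0/0=0$.

\subsection{Non-asymptotic theory}

\begin{theorem}\label{th:finite}
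Let $M$ be an estimator from $n$ samples, and put $x=n\delta^2J^G_{\theta,\delta}$. If $x<\infty$, then
\begin{equation}\label{eq:coll}
 V_\theta(M)\ge\frac{(m(\theta+\delta)-m(\theta))^2}{n\delta^2J^S_{\theta,\delta}+e^x-1-x}.
\end{equation}
If $M$ is separable, then, whether or not $x$ is finite,
\begin{equation}\label{eq:sep}
 V_\theta(M)\ge\frac{(m(\theta+\delta)-m(\theta))^2}{(1+\delta^2J^S_{\theta,\delta})^n-1}.
\end{equation}
\end{theorem}

Inequality (\ref{eq:sep}) is the literal SLD analogue of the RLD inequality behind Theorems 3 and 4 of \cite{tm}. For collective measurements it is replaced by (\ref{eq:coll}), where the geometric mean enters only through a remainder of order $x^2$.

\subsection{Asymptotic theory}

\begin{theorem}\label{th:asym}
Let $g$ have a finite right derivative $g'_+(\theta)$, and let $M_n$ be $c_n$-unbiased at $\theta$ from the right. If $J^G_\theta<\infty$, or if all $M_n$ are separable, then
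\begin{equation}\label{eq:asym}
 \liminf_{n\to\infty}c_n^2V_\theta(M_n)\ge g'_+(\theta)^2/J^S_\theta .
\end{equation}
Suppose that $(\rho_{\theta+\delta}-\rho_\theta)/\delta$ has a non-zero limit in the SLD norm as $\delta\to+0$, and that $c_n=\sqrt n$. Then separable $\sqrt n$-unbiased sequences come arbitrarily close to (\ref{eq:asym}).
\end{theorem}

The same holds from the left. Since $J^S_\theta\le J^G_\theta\le J^R_\theta$, Theorem~\ref{th:asym} has both a weaker hypothesis and a stronger conclusion than Theorem~4 of \cite{tm}.

\subsection{Necessity of the geometric mean}

Our main result shows that the hypothesis on $J^G_\theta$ is not an artifact of the proof.

\begin{theorem}\label{th:counter}
Suppose that $\sup_xf(x)/\sqrt x=\infty$, and let $0<\epsilon<1$. There is an infinite-dimensional model $\{\rho_\theta;\,0<\theta<1\}$ such that the following hold for every $\theta_0\in(0,1)$, with $v_0=\theta_0(1-\theta_0)$.
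\begin{itemize}
\item[{\rm(a)}] The map $\theta\mapsto\rho_\theta$ is infinitely differentiable in the norm $\|\cdot\|_{f,\rho_{\theta_0}}$, and $1/v_0\le J^S_{\theta_0}\le J^f_{\theta_0}\le1/v_0+\epsilon$.
\item[{\rm(b)}] For every $n$, the infimum of $V_{\theta_0}$ over separable unbiased estimators lies between $(1-\epsilon)v_0/n$ and $v_0/n$.
\item[{\rm(c)}] For $n=2$, and hence for all $n\ge2$, the infimum of $V_{\theta_0}$ over all unbiased estimators is zero.
\item[{\rm(d)}] The estimators in {\rm(c)} can be taken to have finite variance at every $\theta$.
\end{itemize}
For any countable set $\Theta_0\subset(0,1)$, there is also a model which is real analytic in the same norms, satisfies {\rm(a)} and {\rm(b)} at every $\theta_0$, and satisfies {\rm(c)} at every $\theta_0\in\Theta_0$.
\end{theorem}

The estimators in (c) are unbiased on the whole interval. Like the locally best estimators of \cite{barankin,tm}, they depend on $\theta_0$. There is no conflict with the textbook QCR inequality, whose proof assumes that the mean can be differentiated under the integral sign.

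\begin{corollary}\label{cor}
The following conditions on $f$ are equivalent.
\begin{itemize}
\item[{\rm(i)}] $\sup_xf(x)/\sqrt x<\infty$.
\item[{\rm(ii)}] In every model which is $f$-differentiable at $\theta$, every unbiased estimator from $n$ samples satisfies $V_\theta\ge1/(nJ^S_\theta)$, for all $n$.
\item[{\rm(iii)}] Statement {\rm(ii)} holds for $n=2$.
\item[{\rm(iv)}] Inequality (\ref{eq:asym}) holds for all models, rates and estimators as in Theorem~\ref{th:asym}, with the hypothesis $J^G_\theta<\infty$ replaced by $J^f_\theta<\infty$.
\end{itemize}
\end{corollary}
{\bf Proof.} Under (i), $\|\cdot\|_G$ is bounded by a constant times $\|\cdot\|_f$. Then (iv) follows from Theorem~\ref{th:asym}, and (ii) follows by letting $\delta\to0$ in (\ref{eq:coll}). Clearly (ii) implies (iii). If (i) fails, Theorem~\ref{th:counter} refutes (iii). It also gives unbiased $M_n$ with $V_{\theta_0}(M_n)\le n^{-2}$ for $n\ge2$, which refutes (iv). \qed

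Condition (i) fails for the SLD metric, for the Wigner-Yanase metric, and for the Bogoliubov metric $f(x)=(x-1)/\log x$. By contrast, for $n=1$ the inequality in (ii) holds for every $f$, by (\ref{eq:sep}).

\section{Examples}\label{sec:ex}

\subsection{A discrete model}

Consider two states $\sigma,\rho$ with parameter values $0,1$, where only $\sigma$ need be faithful. Put $Q_n=\|\rho^{\otimes n}\|_S^2$. By Lemma~\ref{lem:cs}, the infimum of the variance at $\sigma$ over unbiased estimators is $1/(Q_n-1)$. In finite dimension, it is known that $\log Q_n$ is a measured R\'enyi divergence \cite{tv} and that $Q_n^{1/n}\to\|\rho\|_G^2$ \cite{mo}. So the sharp exponent in the discrete case of \cite{tm} follows from existing results, and it too is given by the geometric mean.

In infinite dimension, a single mode already shows the mechanism of Theorem~\ref{th:counter}. Let $\sigma$ be the thermal state with eigenvalues $(1-q)q^k$, where $q=e^{-\beta}$. For $p>0$, let $\rho$ be the pure state with Fock amplitudes $\psi_k\ge0$ given by
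\[
 \psi_k^2=(1-\sqrt q)^p\binom{p+k-1}{k}q^{k/2}.
\]
The generating function of $\psi_k^2/\sqrt{\lambda_k}$ is a multiple of $(1-z)^{-p}$. Hence, for some constant $C>0$,
\[
 Q_n=C^n\sum_{k,l}A_kA_l\sech\frac{\beta(k-l)}2,\qquad A_k=\binom{np+k-1}{k}\asymp k^{np-1}.
\]
The sum is finite if and only if $\sum A_k^2<\infty$, that is, $np<1/2$. For $p=1/4$, the least variance is positive for one sample and zero for two. By the proof of (\ref{eq:sep}), it remains positive for separable measurements on any number of samples.

\subsection{The singular Gaussian model with a scalar parameter}

Let $\gamma_x$ be the displaced thermal state whose quadratures $P,Q$ have means $x,0$ and variance $s^2>1/2$. (Our $s^2$ is the $\sigma^2$ of \cite{tm}.) The model of \cite{tm} is
\[
 \rho_\theta=\gamma_\theta\otimes\gamma_0\quad(\theta\ge0),\qquad
 \rho_\theta=\gamma_0\otimes\gamma_\theta\quad(\theta\le0).
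\]
The observable $P_1+P_2$ is unbiased, has variance $2s^2$, and is optimal at $\theta=0$. Tsuda and Matsumoto conjectured that $2s^2$ is a lower bound at every $\theta$. Put
\[
 \beta=\log\frac{s^2+1/2}{s^2-1/2},\qquad\kappa=\frac1{\sqrt{s^4-1/4}},\qquad
 F(z)=\int e^{\kappa z\cos\beta t}\,\nu(dt).
\]

\begin{theorem}\label{th:gauss}
For one sample of this model and every $\theta\in\mathbb R$,
\[
 \min_{M\ {\rm unbiased}}V_\theta(M)=s^2+\frac1{F'(\theta^2)}.
\]
The minimum is attained by a projective measurement. As $|\theta|$ grows, it decreases strictly from $2s^2$ at $\theta=0$ to the limit $s^2$.
\end{theorem}

Thus the conjecture fails at every $\theta\ne0$. For $s=\theta=1$, the minimum is about $1.34$, while the conjectured value is $2$.

\subsection{The singular Gaussian model with a vector valued parameter}

In the second model of \cite{tm}, $\theta=(\theta^1,\theta^2)$. Mode 1 is displaced in $(P,Q)$ by $(\max(\theta^1,0),\max(\theta^2,0))$, and mode 2 by $(\min(\theta^1,0),\min(\theta^2,0))$. The conjecture is that the two variances of an unbiased estimator always add up to at least $4s^2+2$.

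This can be refuted by a classical estimator, of the kind known for sparse vectors in Gaussian noise \cite{jung}. Heterodyne both modes. The outcomes $p_1,q_1,p_2,q_2$ are independent and normal, with variance $u=s^2+1/2$. For $a\ge0$, consider
\[
 p_1+p_2\exp\Big(-\frac{ap_1}u-\frac{a^2}{2u}\Big).
\]
If $\theta^1\ge0$, then $p_2$ has mean zero. If $\theta^1\le0$, then $p_1$ has mean zero and the exponential has mean one. So this statistic is unbiased for $\theta^1$ everywhere. Its variance at $\theta^1=a$ is $u(1+e^{-a^2/u})$. For $a<0$, exchange the modes, and treat $\theta^2$ in the same way with $q_1,q_2$.

Hence, for each point $\theta$, there is a globally unbiased estimator whose total variance at $\theta$ is
\[
 u\big(2+e^{-(\theta^1)^2/u}+e^{-(\theta^2)^2/u}\big).
\]
This is smaller than $4s^2+2$ whenever $\theta\ne0$. We do not claim that it is the minimum.

\section{Proofs}\label{sec:proof}

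\subsection{Proof of Theorem \ref{th:finite}}

We may assume that $V_\theta(M)<\infty$. Let $\sigma=\rho_\theta$, $\rho=\rho_{\theta+\delta}$ and $\psi(t)=\langle\rho-\sigma,\rho-\sigma\rangle_t$. Then
\[
 \langle\rho,\rho\rangle_t=1+\psi(t),\qquad n|\psi(t)|\le x,\qquad\int\psi\,d\nu=\delta^2J^S_{\theta,\delta}.
\]
By Lemma~\ref{lem:prod} and the binomial theorem,
\[
 \|\rho^{\otimes n}-\sigma^{\otimes n}\|_S^2=\int\big((1+\psi)^n-1\big)d\nu
 \le n\delta^2J^S_{\theta,\delta}+\sum_{k\ge2}\frac{x^k}{k!}.
\]
Lemma~\ref{lem:cs}(ii) now gives (\ref{eq:coll}).

For (\ref{eq:sep}), we apply the Schwarz inequality of Braunstein and Caves \cite{bc} to each factor. (Compare the treatment of separable tests in \cite{hayashi}.) We may assume that $Q_1=\|\rho\|_S^2=1+\delta^2J^S_{\theta,\delta}$ is finite. The matrix $C_{ij}=L(\rho)_{ij}\sqrt{\lambda_j}$ is Hilbert-Schmidt, and $\rho=(C\sigma^{1/2}+\sigma^{1/2}C^\dagger)/2$. Put $\Gamma=CC^\dagger$, so that $\tr\Gamma=Q_1$. For $E\ge0$,
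\[
 (\tr\rho E)^2\le|\tr EC\sigma^{1/2}|^2\le\tr\sigma E\ \tr\Gamma E.
\]
Multiplying $n$ such inequalities, we find, for every positive product operator $E$ and every real $y$,
\[
 2y\tr\rho^{\otimes n}E\le y^2\tr\sigma^{\otimes n}E+\tr\Gamma^{\otimes n}E.
\]
Both sides are linear and weak$^*$ continuous in $E$, so the inequality holds for every $E=M(B)$. Summing over the level sets of a simple function $u$ gives
\[
 2\int u\,\tr\rho^{\otimes n}M(dx)\le\int u^2\,\tr\sigma^{\otimes n}M(dx)+Q_1^n.
\]
By dominated convergence, this extends to $u(x)=1+y(x-m(\theta))$. Hence
\[
 2y\big(m(\theta+\delta)-m(\theta)\big)-y^2V_\theta(M)\le Q_1^n-1
\]
for all real $y$, which is (\ref{eq:sep}). \qed

\subsection{Proof of Theorem \ref{th:asym}}

Fix a small $h>0$. Put $\delta=h/c_n$ and $j_f(h)=\limsup_n(n/c_n^2)J^f_{\theta,h/c_n}$. By $c_n$-unbiasedness,
\[
 c_n\big(m_n(\theta+\delta)-m_n(\theta)\big)\to hg'_+(\theta).
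\]
If $J^G_\theta<\infty$, then $j_G(h)$ is bounded for small $h$, and (\ref{eq:coll}) gives
\[
 \liminf_nc_n^2V_\theta(M_n)\ge\frac{h^2g'_+(\theta)^2}{h^2j_S(h)+O(h^4)}.
\]
In the separable case we may assume $J^S_\theta<\infty$. Then (\ref{eq:sep}) gives the same bound, since the upper limit of its denominator is at most $e^{h^2j_S(h)}-1$. Letting $h\to+0$ proves (\ref{eq:asym}).

For the last statement, let $X$ be the limit of the difference quotients, so that $J^S_\theta=\|X\|_S^2$. Truncating $L(X)$ gives a finite matrix $T$ for which $(\tr XT)^2/\tr\rho_\theta T^2$ is as close to $J^S_\theta$ as we like. Measure
\[
 g(\theta)+g'_+(\theta)\,\frac{T-\tr\rho_\theta T}{\tr XT}
\]
on each sample, and average the outcomes. The mean at $\theta+\delta$ is $g(\theta+\delta)+o(\delta)$, independently of $n$, so the sequence is $\sqrt n$-unbiased. Its variance at $\theta$ is at most $g'_+(\theta)^2\tr\rho_\theta T^2/(n(\tr XT)^2)$. \qed

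\subsection{Proof of Theorem \ref{th:counter}}

We attach to a classical coin a direct sum of finite-dimensional blocks. Each block is almost invisible in one sample. In two samples, it reveals the square of a prescribed function of $\theta$ at almost no cost in variance. The first lemma supplies the blocks, and the second supplies the functions.

\begin{lemma}\label{lem:block}
Suppose that $\sup_xf(x)/\sqrt x=\infty$. For every $K>0$, there are finite-dimensional states $\sigma>0$ and $\rho$ such that $D=\rho-\sigma$ satisfies
\[
 \|D\|_f\ge1,\qquad\|D\otimes D\|_S^2\ge K\|D\|_f^4.
\]
\end{lemma}
{\bf Proof.} Let $w(\omega)=e^{\omega/2}/f(e^\omega)$. This function is positive, continuous and even, and $\inf w=0$. So there is a sequence of values $\Omega\to\infty$ along which $w(\Omega)\to0$. Since $f$ is increasing and $w$ is even,
\begin{equation}\label{eq:lip}
 w(\omega\pm\Omega)\le e^{|\omega|/2}w(\Omega)\qquad(\omega\in\mathbb R).
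\end{equation}

To a pair $(\sigma,\rho)$, associate the finitely supported positive measure
\[
 \mu=\sum_{i,j}\frac{|\rho_{ij}|^2}{\sqrt{\lambda_i\lambda_j}}\ \delta_{\log(\lambda_i/\lambda_j)}.
\]
Tensor products of pairs correspond to convolutions of measures, and
\[
 A:=\|\rho\|_f^2=\int w\,d\mu,\qquad
 B:=\|\rho\otimes\rho\|_S^2=\int\sech(\omega/2)\,d(\mu*\mu).
\]

Now take a qubit. Let $\sigma_\Omega$ be proportional to ${\rm diag}(1,e^{-\Omega})$, and let $\rho_\Omega$ be the pure state along the vector $(1,e^{-\Omega/4})$. The measure of this pair is
\[
 \mu_\Omega=c\,(2\delta_0+\delta_\Omega+\delta_{-\Omega}),\qquad c=\frac{1+e^{-\Omega}}{(1+e^{-\Omega/2})^2}.
\]
In particular, $\mu_\Omega*\mu_\Omega\ge6c^2\delta_0$. Tensoring a fixed pair with this qubit changes $A,B$ into
\[
 A'=c\int\big(2w(\omega)+w(\omega+\Omega)+w(\omega-\Omega)\big)\mu(d\omega),\qquad B'\ge6c^2B.
\]
Along our sequence, $c\to1$, and $A'\to2A$ by (\ref{eq:lip}). Hence some $\Omega$ gives $1.9A\le A'\le2.1A$ and $B'\ge5B$.

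Start from the one-dimensional pair, which has $A=B=1$, and repeat this step $k\ge2$ times. Then $1.9^k\le A\le2.1^k$ and $B\ge5^k$. We have $\|D\|_f^2=A-1\ge1$. By Lemma~\ref{lem:prod},
\[
 \|D\otimes D\|_S^2=B-1-2\|D\|_S^2\ge B-2A.
\]
Therefore $\|D\otimes D\|_S^2/\|D\|_f^4\ge(5^k-2\cdot2.1^k)/4.41^k$, which tends to infinity. \qed

\begin{lemma}\label{lem:fun}
There is a countable family $\cal B$ of compactly supported $C^\infty$ functions $(0,1)\to[0,1]$ with the following property. For each $\theta_0\in(0,1)$, there are $b^{(k)}\in\cal B$ and $y_k\in[-2,2]$ such that $b^{(k)}(\theta_0)=0$ and
\begin{equation}\label{eq:squares}
 \theta-\theta_0=\sum_ky_k\,b^{(k)}(\theta)^2\qquad(0<\theta<1),
\end{equation}
with at most four non-zero terms at each $\theta$.

If $\theta_0$ is restricted to a countable set, the same is true for a countable family of polynomials mapping $(0,1)$ into $[0,1]$, except that (\ref{eq:squares}) is then an absolutely convergent infinite series.
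\end{lemma}
{\bf Proof.} Let $\zeta:\mathbb R\to[0,\pi/2]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. For rationals $0<p<q<r<1$, put
\[
 u_{pqr}(\theta)=\sin\zeta\Big(\frac{\theta-p}{q-p}\Big)\cos\zeta\Big(\frac{\theta-q}{r-q}\Big).
\]
Let $\cal B$ consist of all $u_{pqr}$ and all $\sqrt\theta\,u_{pqr}$.

Let $(p_k)_{k\in\mathbb Z}$ be an increasing sequence of rationals in $(0,1)$. By $\sin^2+\cos^2=1$, the sum $\sum_ku_{p_{k-1}p_kp_{k+1}}^2$ is the indicator function of $(\inf p_k,\sup p_k)$, and at most two terms are non-zero at any point. Choose one such sequence for $(0,\theta_0)$ and one for $(\theta_0,1)$. Summing $(\sqrt\theta\,u)^2-\theta_0u^2$ over the resulting functions $u$ gives (\ref{eq:squares}).

For polynomials, put $x=\theta-\theta_0$ and $z=1-x^4$. For $x\ne0$ we have $\sum_{j\ge0}(2x^4-x^8)z^{2j}=1$. Also, $x=(\frac{1+x}2)^2-(\frac{1-x}2)^2$. Multiplying these identities gives
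\[
 x=\sum_{j\ge0}\sum_\pm\pm\Big\{2\Big(x^2z^j\,\frac{1\pm x}2\Big)^2-\Big(x^4z^j\,\frac{1\pm x}2\Big)^2\Big\}.
\]
This also holds at $x=0$, and it has the required form. \qed

\subsubsection*{The model}

Let $b_1,b_2,\dots$ be a list in which each member of $\cal B$ occurs infinitely often. Choose $0<\eta_m\le1/2$ so small that
\[
 \eta_m^2\sup_{(0,1)}\Big|\frac{d^kb_m}{d\theta^k}\Big|^2\le\frac\epsilon2\qquad(1\le k\le m).
\]
In the polynomial case, require also that $\eta_m|b_m|\le1$ on the complex disc of radius $m$ about $0$.

Apply Lemma~\ref{lem:block} with $K=8^m\eta_m^{-4}$. This gives a state $\sigma_m$ and a difference $D_m$ on a finite-dimensional space ${\cal H}_m$. Put $E_m=\eta_mD_m/\|D_m\|_f$. With $\sigma_m$ as the reference state,
\[
 \|E_m\|_f=\eta_m,\qquad N_m:=\|E_m\otimes E_m\|_S^2\ge8^m.
\]
Define
\[
 \tau_\theta=\bigoplus_{m\ge1}2^{-m}\big(\sigma_m+b_m(\theta)E_m\big),\qquad
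 \rho_\theta={\rm diag}(\theta,1-\theta)\otimes\tau_\theta.
\]
Each $\sigma_m+b_m(\theta)E_m$ is a mixture of two states, in which $\sigma_m$ has weight at least $1/2$. So it dominates $\sigma_m/2$, and $\rho_\theta$ is a faithful state.

\subsubsection*{Smoothness and separable estimators}

By (\ref{eq:mono}), for every $\theta_0$ and all coefficients $x_m$,
\[
 \Big\|\bigoplus_m2^{-m}x_mE_m\Big\|_{f,\tau_{\theta_0}}^2\le2\sum_m2^{-m}\eta_m^2|x_m|^2.
\]
Hence every termwise derivative of $\tau_\theta$ converges uniformly in this norm. In the polynomial case, the series converges locally uniformly on $\mathbb C$, so it is entire. The same smoothness passes to $\rho_\theta=\theta\tau_\theta\oplus(1-\theta)\tau_\theta$.

The estimate also gives $\|\tau_{\theta_0+\delta}-\tau_{\theta_0}\|_f^2\le\epsilon\delta^2$. For $f$, and likewise for $S$, we have
\[
 1+\delta^2J^f_{\theta_0,\delta}=(1+\delta^2/v_0)\big(1+\|\tau_{\theta_0+\delta}-\tau_{\theta_0}\|_f^2\big).
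\]
This proves (a).

Letting $\delta\to0$ in (\ref{eq:sep}) gives $V_{\theta_0}\ge1/(nJ^S_{\theta_0})\ge(1-\epsilon)v_0/n$ for separable unbiased estimators. The relative frequency of the coin is unbiased and has variance $v_0/n$. This proves (b).

\subsubsection*{The estimator from two samples}

We ignore the coins and measure $\tau_\theta\otimes\tau_\theta$. Its block on ${\cal H}_m\otimes{\cal H}_m$ is $4^{-m}(\sigma_m+bE_m)^{\otimes2}$, where $b=b_m(\theta)$. Let
\[
 T_m=\frac{4^m}{N_m}L(E_m\otimes E_m)
\]
on this block, with $L$ taken at $\sigma_m\otimes\sigma_m$, and let $T_m=0$ on all other blocks. We need three facts about $T_m$.

First, $\tr E_m=0$, so $\langle\sigma_m+bE_m,E_m\rangle_t=b\langle E_m,E_m\rangle_t$. Lemma~\ref{lem:prod} then gives
\begin{equation}\label{eq:T1}
 \tr\tau_\theta^{\otimes2}T_m=\frac1{N_m}\int b^2\langle E_m,E_m\rangle_t^2\,\nu(dt)=b_m(\theta)^2.
\end{equation}
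Second, if $b_m(\theta)=0$, then
\begin{equation}\label{eq:T2}
 \tr\tau_\theta^{\otimes2}T_m^2=4^m/N_m\le2^{-m}.
\end{equation}
Third, $\|(\sigma_m+bE_m)^{\otimes2}\|_S^2=1+2b^2\|E_m\|_S^2+b^4N_m\le2+b^4N_m$. So Lemma~\ref{lem:cs}(i), applied to $|L(E_m\otimes E_m)|$, gives
\begin{equation}\label{eq:T3}
 \tr\tau_\theta^{\otimes2}|T_m|\le\sqrt{(2+b^4N_m)/N_m}\le b_m(\theta)^2+\sqrt{2\cdot8^{-m}}.
\end{equation}

Fix $\theta_0$, with $\theta_0\in\Theta_0$ in the polynomial case, and fix an integer $m_0$. Take the expansion (\ref{eq:squares}), and choose distinct indices $m_k>m_0$ with $b_{m_k}=b^{(k)}$. Measure
\[
 T=\theta_0I+\bigoplus_ky_kT_{m_k}.
\]
This is a direct sum of hermitian matrices, so it is self-adjoint. By (\ref{eq:T3}), its mean converges absolutely at every $\theta$. By (\ref{eq:T1}) and (\ref{eq:squares}), that mean is $\theta$. Since all $b^{(k)}$ vanish at $\theta_0$, (\ref{eq:T2}) gives
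\[
 V_{\theta_0}\le4\sum_{m>m_0}2^{-m}=2^{2-m_0}.
\]
As $m_0$ is arbitrary, (c) follows. For $n>2$, discard the extra samples.

In the $C^\infty$ case, at any $\theta$, (\ref{eq:T2}) applies to all but at most four of the blocks used. Those four are finite matrices, so the variance is finite. This proves (d). \qed

\subsection{Proof of Theorem \ref{th:gauss}}

\subsubsection*{The kernel}

Choose the phase of the annihilation operator $a$ so that $P=(a+a^\dagger)/\sqrt2$, and let $N=a^\dagger a$. The displaced thermal states have the normally ordered form
\begin{equation}\label{eq:normal}
 \gamma[q,\alpha]=(1-q)\,e^{-(1-q)|\alpha|^2}\,e^{(1-q)\alpha a^\dagger}\,q^N\,e^{(1-q)\bar\alpha a}.
\end{equation}
Their overlaps are $\tr\gamma[r,\alpha]\gamma[r,\alpha']=\frac{1-r}{1+r}\exp\big(-\frac{1-r}{1+r}|\alpha-\alpha'|^2\big)$. We have $\gamma_x=\gamma[q,x/\sqrt2]$ with $q=e^{-\beta}$, and $\kappa=(1-q)/\sqrt q$.

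Put $r=\sqrt q$. By (\ref{eq:normal}), $\gamma_0^{-1/4}\gamma[q,\alpha]\gamma_0^{-1/4}$ is a positive multiple of $\gamma[r,(1+r)\alpha/\sqrt r]$. Conjugation by $\gamma_0^{\sqrt{-1}\,t}$ rotates the displacement through the angle $\beta t$. Hence, with $\gamma_0$ as the reference state,
\[
 \langle\gamma_x,\gamma_y\rangle_t=C(x)C(y)\,e^{\kappa xy\cos\beta t}
\]
for some positive function $C$. The left side is $1$ when $y=0$, so $C\equiv1$. Put $\xi_{x,y}=\gamma_x\otimes\gamma_y$, and take $\xi_{0,0}$ as the reference state. Lemma~\ref{lem:prod} gives
\begin{equation}\label{eq:kernel}
 \langle\xi_{x,y},\xi_{x',y'}\rangle_S=F(xx'+yy').
\end{equation}

Each $\cos^k\beta t$ is a non-negative combination of cosines, so all Taylor coefficients of $F$ are positive. Thus $F'$ increases strictly to infinity on $[0,\infty)$. Also, $F'(0)=\kappa\sech(\beta/2)=1/s^2$. This proves the last sentence of the theorem.

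\subsubsection*{The lower bound}

By symmetry, assume $\theta\ge0$. Displace mode 1 by $-\theta$, so that $\rho_\theta$ becomes $\xi_{0,0}$. The model then consists of $\xi_{\theta'-\theta,0}$ for $\theta'\ge0$ and $\xi_{-\theta,\theta'}$ for $\theta'\le0$.

The kernel (\ref{eq:kernel}) is smooth, so the difference quotients of $\xi_{x,y}$ are Cauchy in the SLD norm. Let $X=\partial_x\xi$ at $(0,0)$, and let $Y=\partial_y\xi$ at $(-\theta,0)$. Differentiating (\ref{eq:kernel}) gives
\[
 \langle X,\xi_{x,y}\rangle_S=x/s^2,\qquad\langle Y,\xi_{x,y}\rangle_S=yF'(-\theta x).
\]
It follows that $\|X\|_S^2=1/s^2$, $\langle X,Y\rangle_S=0$ and $\|Y\|_S^2=F'(\theta^2)$. Put
\[
 Z=s^2X+\frac Y{F'(\theta^2)},\qquad v=\|Z\|_S^2=s^2+\frac1{F'(\theta^2)}.
\]
For $\delta>0$, apply Lemma~\ref{lem:cs}(ii) to
\[
 Z_\delta=s^2\,\frac{\rho_{\theta+\delta}-\rho_\theta}\delta+\frac1{F'(\theta^2)}\,\frac{\rho_0-\rho_{-\delta}}\delta.
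\]
For an unbiased estimator with finite variance at $\theta$, this gives $v^2\le\|Z_\delta\|_S^2V_\theta(M)$. Since $Z_\delta\to Z$ as $\delta\to+0$, we obtain $V_\theta(M)\ge v$.

\subsubsection*{Attainment}

We first check that $L=L(Z)$ defines an observable. For Fock vectors, $\|e^{ua}\ket j\|\le e^{|u|\sqrt j}$. So (\ref{eq:normal}) gives
\[
 |\bra i\gamma_x\ket j|\le Cq^ie^{c(\sqrt i+\sqrt j)}.
\]
The matrix entries are entire in $x$, and this bound is locally uniform for complex $x$. By Cauchy's estimate, a bound of the same form holds for $\partial_x\gamma_x$. These matrices are real and symmetric for real $x$, so $q^i$ may be replaced by $q^{\max(i,j)}$. Consequently, for two-mode Fock vectors with total photon numbers $k$ and $l$, the corresponding entry of $L$ is at most
\[
 C'q^{|k-l|}e^{c'(\sqrt k+\sqrt l)}
\]
in absolute value.

Let $W=e^{\beta(N_1+N_2)/4}$, where $N_1$ and $N_2$ are the photon numbers of the two modes. These estimates show that $LW^{-1}$ is Hilbert-Schmidt, and that $\tr\xi_{x,y}W^2<\infty$ for all $x,y$. Thus $L$ is a symmetric operator on the domain of $W$. It commutes with complex conjugation in the Fock basis, so it has a self-adjoint extension, by von Neumann's theorem \cite[Theorem X.3]{rs}.

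Measure this extension, and add $\theta$ to the outcome. The two properties of $W$ show that the second moment is finite in every state $\xi_{x,y}$, and that the mean can be computed entry by entry. The mean is therefore
\[
 \theta+\langle Z,\xi_{x,y}\rangle_S=\theta+x+y\,\frac{F'(-\theta x)}{F'(\theta^2)}.
\]
This equals $\theta'$ both at $(x,y)=(\theta'-\theta,0)$ and at $(x,y)=(-\theta,\theta')$. So the estimator is unbiased on the whole model, and its variance at $\theta$ is $\|Z\|_S^2=v$. \qed

\section{Discussions}\label{sec:disc}

For a scalar parameter, two different metrics govern unbiased estimation from many samples. The SLD metric gives the value of the bound, and the geometric mean metric gives the regularity needed for it. The distinction is absent for commuting states, where the metrics coincide, and for separable measurements, by (\ref{eq:sep}). Lemma~\ref{lem:block} locates its source. The terms of a difference which rotate rapidly under the modular flow are suppressed in every weaker metric. In two samples, opposite frequencies cancel, and these terms return with full weight.

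Theorem~\ref{th:counter} concerns the variance at a point, which is the criterion of \cite{tm,gs}. It makes no claim about minimax or Bayes risk.

Several problems remain. Corollary~\ref{cor} is a statement about classes of models, and we do not claim that $J^G_\theta<\infty$ is necessary for each individual model. We do not know whether a real analytic model can have property (c) at every point. Finally, the exact minimum for the vector valued Gaussian model is unknown at $\theta\ne0$.

\begin{thebibliography}{99}
\bibitem{tm} Y. Tsuda and K. Matsumoto, Quantum estimation for non-differentiable models, J. Phys. A {\bf 38} (2005) 1593; quant-ph/0207150.
\bibitem{helstrom} C. W. Helstrom, {\it Quantum Detection and Estimation Theory}, Academic Press, 1976.
\bibitem{holevo} A. S. Holevo, {\it Probabilistic and Statistical Aspects of Quantum Theory}, North-Holland, 1982.
\bibitem{gs} M. Gessner and A. Smerzi, Hierarchies of frequentist bounds for quantum metrology: from Cram\'er-Rao to Barankin, arXiv:2303.06108.
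\bibitem{reichert} M. Reichert, J. Navarro, G. Adesso, M. Gessner and M. Sanz, Quantum Barankin bounds beyond local unbiasedness: analytic results for Gaussian states via a right-division framework, arXiv:2609.10157.
\bibitem{mukho} C. Mukhopadhyay, Symmetric Barankin bounds in Gaussian quantum metrology, arXiv:2612.27008.
\bibitem{ych} Y. Yang, G. Chiribella and M. Hayashi, Attaining the ultimate precision limit in quantum state estimation, arXiv:1802.07587.
\bibitem{fy} A. Fujiwara and K. Yamagata, Efficiency of estimators for locally asymptotically normal quantum statistical models, arXiv:2209.00832.
\bibitem{ham} J. M. Hammersley, On estimating restricted parameters, J. Roy. Statist. Soc. B {\bf 12} (1950) 192.
\bibitem{cr} D. G. Chapman and H. Robbins, Minimum variance estimation without regularity assumptions, Ann. Math. Statist. {\bf 22} (1951) 581.
\bibitem{barankin} E. W. Barankin, Locally best unbiased estimates, Ann. Math. Statist. {\bf 20} (1949) 477.
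\bibitem{sw} G. Simons and M. Woodroofe, The Cram\'er-Rao inequality holds almost everywhere, in {\it Recent Advances in Statistics}, Academic Press, 1983.
\bibitem{petz} D. Petz, Monotone metrics on matrix spaces, Linear Algebra Appl. {\bf 244} (1996) 81.
\bibitem{ka} F. Kubo and T. Ando, Means of positive linear operators, Math. Ann. {\bf 246} (1980) 205.
\bibitem{tv} K. Temme and F. Verstraete, Quantum chi-squared and goodness of fit testing, J. Math. Phys. {\bf 56} (2015) 012202.
\bibitem{mo} M. Mosonyi and T. Ogawa, Quantum hypothesis testing and the operational interpretation of the quantum R\'enyi relative entropies, Commun. Math. Phys. {\bf 334} (2015) 1617.
\bibitem{jung} A. Jung, Z. Ben-Haim, F. Hlawatsch and Y. C. Eldar, Unbiased estimation of a sparse vector in white Gaussian noise, IEEE Trans. Inf. Theory {\bf 57} (2011) 7856.
\bibitem{bc} S. L. Braunstein and C. M. Caves, Statistical distance and the geometry of quantum states, Phys. Rev. Lett. {\bf 72} (1994) 3439.
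\bibitem{hayashi} M. Hayashi, {\it Quantum Information Theory: Mathematical Foundation}, 2nd ed., Springer, 2017, Chapter 3.
\bibitem{rs} M. Reed and B. Simon, {\it Methods of Modern Mathematical Physics II}, Academic Press, 1975.
\end{thebibliography}

\end{document}
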